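# Reflected Schrödinger Bridges on the Cube: Hardness and Universality at Fixed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected Schrödinger bridge matching confines a generative process to the unit cube at almost no extra cost per training step. However, reflection also changes the coupling that is being learned. We show how large this change can be at any fixed noise level. First, unless NP ⊆ BPP, no polynomial-time algorithm samples the endpoints of the reflected bridge to a small constant error per coordinate, even between two Gaussians of bounded condition number truncated to the cube. On the same instances, two independent Gaussian samples solve the non-reflected problem to that accuracy. Second, any coupling of two compactly supported distributions is approximated by a reflected bridge, once the distributions are placed in a sufficiently high-dimensional cube by two nearly identical scaled isometries. The non-reflected bridge meanwhile stays nearly optimal for the quadratic cost. Third, the usual bound on the mean square distance between the endpoints survives reflection only with a square root, and this exponent is sharp.

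## 1 Introduction

Schrödinger bridges (SB) are attractive for unpaired data translation because they specify which sample should be sent to which. With a Brownian reference process, the endpoint coupling is an entropic optimal transport (OT) plan for the quadratic cost. It can be learned by iterative Markovian fitting (IMF), implemented as diffusion SB matching (DSBM) (Shi et al., 2023; Peluchetti, 2023).

Häggbom et al. (2026) extend this method to reflected Brownian motion (RBM) on $D=[0,1]^d$. Their method, reflected SB matching (RSBM), has a bridge sampler and a regression target that factorize over coordinates, so that a training step costs about as much as one of DSBM. In their image experiments, sample quality is comparable and the mean square distance (MSD) between input and output is lower. They identify bridge sampling and score evaluation as the main obstacles to using other references.

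One may hope to turn these findings into guarantees: that the reflected bridge is tractable when the non-reflected one is, and that it transports mass about as well. We show that neither holds, already for RBM on the cube, where both obstacles are absent. For every fixed noise level we prove the following.

- **Hardness (Theorem 4.1).** Sampling the reflected coupling of two truncated Gaussians to Wasserstein error $c\sqrt d$ is NP-hard under randomized reductions, for some $c>0$. The scale $\sqrt d$ is the largest possible, and the non-reflected problem is easy on the same instances. A coordinatewise drift does not help, as long as the kernel stays smooth and the endpoints stay dependent.
- **Universality (Theorem 4.2).** For compactly supported data, a suitable embedding in a high-dimensional cube makes the reflected bridge approximate any prescribed coupling. A single embedding can even make it follow a prescribed continuous path of couplings as the noise level ranges over a compact interval.
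- **A square-root law (Theorem 4.3).** The reflected MSD is at most a constant times the square root of the standard bound on the non-reflected MSD. Two-point marginals attain this order, and can make the reflected MSD larger than the non-reflected one by a factor of order $\sqrt d$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$, and $\mathcal W_2$ for the 2-Wasserstein distance. For a coupling $\gamma$ of $\pi_0$ and $\pi_1$,
$$I(\gamma)=D_{\rm KL}(\gamma\,\|\,\pi_0\otimes\pi_1),\qquad \operatorname{MSD}(\gamma)=\frac1d\int|x-y|^2\,d\gamma .$$
A function of $(x,y)$ is *separable* if it has the form $a(x)+b(y)$. Its integral is then the same under all couplings of given marginals. A *truncated Gaussian* is a Gaussian conditioned on $D$, and $B$ is the closed unit ball of $\mathbb R^k$.

## 2 Related work

### 2.1 Reflected Schrödinger bridges

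The reflected SB problem goes back to Caluya and Halder (2021). Lou and Ermon (2023) introduced reflected diffusion models on the cube, and Deng et al. (2024) trained reflected SBs through forward–backward SDEs.

The closest analysis of the reflected coupling is that of Nilsson and Nyquist (2025). On a fixed smooth bounded convex domain, they prove uniform convergence of the rescaled reflected cost as the noise vanishes, and deduce a large deviation principle for the convergence to OT. We instead fix the noise and let the dimension grow, as happens in image translation.

### 2.2 Complexity of transport and sampling

Without reflection, the SB between Gaussians has a closed form (Janati et al., 2020; Bunne et al., 2023). Hardness of OT is known at high precision (Taşkesen et al., 2022) and for a growing number of marginals (Altschuler and Boix-Adserà, 2021). For diffusion models, it is known for posterior sampling (Gupta et al., 2024) and for quadratic reward tilting (Moitra et al., 2026). Theorem 4.1 concerns two log-concave marginals, a fixed reference and constant accuracy per coordinate.

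Our proofs borrow several ideas. The reduction passes through a biquadratic form, and optimizing such forms over spheres is known to be NP-hard (Ling et al., 2009). The proof of universality adapts two devices from neural network approximation: extracting polynomials from ridge functions (Leshno et al., 1993) and the Hahn–Banach argument of Cybenko (1989). It also uses the block approximation of Carlier et al. (2017).

## 3 Static Schrödinger bridges on the cube

The time-one transition density of RBM on $[0,1]$ with noise level $\sigma$ is
$$p_\sigma(x,y)=1+2\sum_{n\ge1}q^{n^2}\cos(n\pi x)\cos(n\pi y),\qquad q=e^{-\pi^2\sigma^2/2}. \tag{1}$$
It equals the sum of Gaussians over mirror images used in RSBM, and is therefore positive. Hence $f=f_\sigma=\log p_\sigma$ is smooth in $(\sigma,x,y)\in(0,\infty)\times\mathbb R^2$. It is even and 2-periodic in each of $x$ and $y$. On $D$, the log transition density is
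$$F(x,y)=\sum_{i=1}^d f(x_i,y_i).$$

For marginals $\pi_0,\pi_1$ on $D$, the reflected and non-reflected couplings are the unique minimizers
$$\Pi^r=\arg\min_\gamma\Big\{I(\gamma)-\int F\,d\gamma\Big\}, \tag{2}$$
$$\Pi^u=\arg\min_\gamma\Big\{I(\gamma)+\frac1{2\sigma^2}\int|x-y|^2\,d\gamma\Big\}, \tag{3}$$
taken over couplings of $\pi_0$ and $\pi_1$. When $\pi_1$ has finite entropy, they are the endpoint laws of the dynamic SBs with references started from $\pi_0$ (Léonard, 2014). For singular marginals we take (2) and (3) as definitions. Both minimizers are weakly continuous in the marginals (Ghosal et al., 2022), so singular examples can be smoothed at any given $\sigma$.

Comparing (3) with any coupling $\gamma$ gives the standard transport guarantee
$$\operatorname{MSD}(\Pi^u)\le \operatorname{MSD}(\gamma)+2\sigma^2 I(\gamma)/d. \tag{4}$$

The hardness result also covers other references whose coordinates evolve independently with a common transition density $e^f$. We use the following condition.

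**(R)** *We have $f\in C^5([0,1]^2)$, and $\partial_x\partial_y f$ vanishes on the boundary of the square but not identically.*

RBM satisfies (R) for every $\sigma$. Evenness and periodicity give the boundary values, and $p_\sigma(0,0)p_\sigma(1,1)>p_\sigma(0,1)p_\sigma(1,0)$ shows that $f$ is not separable.

More generally, consider a reflected diffusion on $[0,1]$ with drift $\beta(t,x)$ and noise $\sigma(t)>0$. Its backward and forward boundary conditions read
$$\partial_x f=0\quad (x\in\{0,1\}),\qquad \partial_y f=2\beta(1,y)/\sigma^2(1)\quad (y\in\{0,1\}).$$
Thus (R) holds whenever the kernel is positive and $C^5$, satisfies these conditions classically, and does not make the endpoints independent.

## 4 The effect of reflection on the coupling

### 4.1 Hardness between truncated Gaussians

Call a coupling *$\delta$-optimal* if its objective in (2) exceeds the minimum by at most $\delta$. In particular, $\Pi^r$ is $\delta$-optimal for all $\delta\ge0$.

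**Theorem 4.1.** *Fix $\sigma>0$ and a reference satisfying (R), such as RBM with noise level $\sigma$. There are constants $c,K>0$ and a family of instances with the following properties. Each instance consists of Gaussians $g_0,g_1$ on some $\mathbb R^d$, with rational parameters and covariance eigenvalues in $[1/K,K]$. Its marginals are $\pi_j=g_j(\cdot\mid D)$.*

*(i) Suppose that a randomized polynomial-time algorithm outputs, on every instance, a pair whose law is within $\mathcal W_2$-distance $c\sqrt d$ of some $cd$-optimal coupling. Then* NP ⊆ BPP.

*(ii) On every instance, $\mathcal W_2(\Pi^u,g_0\otimes g_1)\le \frac c2\sqrt d$.*

The proof is in Appendices A.1–A.3. The idea is that the boundary conditions force $\partial_x^2\partial_y^2f$ to be positive somewhere, whereas this derivative vanishes for the quadratic cost. We place signed copies of linear forms in two latent Gaussian vectors near such a point. The signs cancel the quadratic cost and leave a biquadratic one. Under that cost, a good coupling copies or negates whole blocks of latent variables, and the best choice of signs is a maximum cut of a given graph.

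Both tolerances in (i) are optimal up to the constant. Any two laws on $D\times D$ are within distance $\sqrt{2d}$, and the independent coupling is $d(\max f-\min f)$-optimal.

The theorem applies to the combined cost of training and inference. Access to training data does not help, since the marginals are log-concave and can be sampled in polynomial time to inverse polynomial total variation error (Lovász and Vempala, 2007). Remark A.3 gives a variant with exactly $\Pi^u=\pi_0\otimes\pi_1$, so that non-reflected IMF starts at its solution.

### 4.2 Universality

If $T_0,T_1$ are injective, we write $\widetilde\Pi$ for the pullback of a coupling $\Pi$ under $(w,z)\mapsto(T_0w,T_1z)$. From here on, the reference is RBM.

**Theorem 4.2.** *Let $\mu,\nu$ be probability measures on $B\subset\mathbb R^k$, and let $J\subset(0,\infty)$ be a compact interval, possibly a point. Let $(\gamma_\sigma)_{\sigma\in J}$ be a weakly continuous family of couplings of $\mu$ and $\nu$, and let $\varepsilon>0$. There are $d\in\mathbb N$, $\lambda>0$ and affine maps $T_0,T_1:B\to(0,1)^d$ with*
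$$|T_jw-T_jw'|=\lambda|w-w'|,\qquad |T_0w-T_1w|\le\varepsilon\lambda\qquad(w,w'\in B),$$
*such that the bridges between $(T_0)_\#\mu$ and $(T_1)_\#\nu$ satisfy, for every $\sigma\in J$,*
$$\mathcal W_2(\widetilde\Pi^r_\sigma,\gamma_\sigma)\le\varepsilon,\qquad \int|w-z|^2\,d\widetilde\Pi^u_\sigma\le \mathcal W_2^2(\mu,\nu)+\varepsilon .$$

The proof is in Appendices A.4 and A.5. Its main step shows that affine restrictions of $F_\sigma$ are dense, up to separable terms, among continuous functions of $(\sigma,w,z)$. Unlike in neural network approximation, terms can only be added, never subtracted. The periodicity caused by reflection supplies the missing signs.

For example, let $\mu=\nu$ be uniform on $B$, and prescribe the coupling $z=-w$. The two embedded distributions nearly coincide relative to their spread, and the non-reflected bridge barely moves them. The reflected bridge sends most points close to their antipodes.

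Alternating between $z=w$ and $z=-w$ along $J$ makes the reflected MSD oscillate any prescribed number of times. Lowering the noise therefore need not improve likeness to the input.

### 4.3 The mean square distance

Theorem 4.2 rules out (4) for the reflected bridge, even up to a constant factor. We now give the bound that replaces it.

**Theorem 4.3.** *For every $\sigma>0$ there are $c_\sigma,C_\sigma>0$ such that the following hold.*

*(i) For all $d$, all marginals on $D$ and all their couplings $\gamma$,*
$$\operatorname{MSD}(\Pi^r)\le C_\sigma\big(\operatorname{MSD}(\gamma)+I(\gamma)/d\big)^{1/2}.$$

*(ii) For all integers $1\le \ell\le d/2$, there are two-point marginals with a coupling $\gamma$ such that*
$$\operatorname{MSD}(\gamma)=\ell/d,\qquad I(\gamma)=\log2,\qquad \operatorname{MSD}(\Pi^r)\ge c_\sigma\sqrt{\ell/d}.$$

*Proof.* Put $\Delta(x,y)=\frac12f(x,x)+\frac12f(y,y)-f(x,y)$. Then $\Pi^r$ minimizes $I(\gamma)+\int\sum_i\Delta(x_i,y_i)\,d\gamma$. We first show that, for some $A=A(\sigma)\ge1$,
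$$A^{-1}(u-v)^2\le\Delta(x,y)\le A(u-v)^2,\qquad u=\cos\pi x,\quad v=\cos\pi y. \tag{5}$$

Define $\Phi:[-1,1]\to\ell^2$ by $\Phi_0=1$ and $\Phi_n(u)=\sqrt2\,q^{n^2/2}\cos(n\arccos u)$. By (1), $p_\sigma(x,y)=\langle\Phi(u),\Phi(v)\rangle$. The $n$th Chebyshev polynomial is $n^2$-Lipschitz, so $\Phi$ is bounded and Lipschitz. Since $|\Phi|\ge1$, the map $\Psi=\Phi/|\Phi|$ is Lipschitz. Its inverse is also Lipschitz, because $u=\Psi_1/(\sqrt{2q}\,\Psi_0)$ and $\Psi_0$ is bounded away from zero. Finally,
$$\Delta(x,y)=-\log\big(1-\tfrac12|\Psi(u)-\Psi(v)|^2\big),$$
and the argument of the logarithm is at least $\min p_\sigma/\max p_\sigma>0$. This proves (5).

For (i), we have $|x-y|\le x+y\le2-|x-y|$, and hence
$$2(x-y)^2\le 2\sin\tfrac{\pi(x+y)}2\,\sin\tfrac{\pi|x-y|}2=|u-v|\le\pi|x-y| .$$
Optimality of $\Pi^r$ and (5) give
$$\frac4A\int\sum_i(x_i-y_i)^4\,d\Pi^r\le I(\gamma)+A\pi^2d\,\operatorname{MSD}(\gamma).$$
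Dividing by $d$ and applying Jensen's inequality proves (i).

For (ii), let $[a;b]$ be the point whose first $\ell$ coordinates equal $a$ and whose other coordinates equal $b$. Define $r\in(0,1)$ by $r^2=\frac4{A\pi^2}\sqrt{\ell/d}$. Take $\pi_0$ uniform on $\{[0;0],[1;r]\}$ and $\pi_1$ uniform on $\{[1;0],[0;r]\}$.

Let $\gamma$ match these points in the order listed. It has MSD $\ell/d$, mutual information $\log 2$ and $\Delta$-cost $\ell\Delta(0,1)\ge4\ell/A$. The other matching has MSD at least $r^2/2$ and $\Delta$-cost
$$(d-\ell)\Delta(0,r)\le dA\pi^4r^4/4=4\ell/A .$$
Every coupling is a mixture of the two matchings, and exchanging the weights leaves $I$ unchanged. The unique minimizer thus gives the second matching weight at least $1/2$. Hence $\operatorname{MSD}(\Pi^r)\ge r^2/4$. ∎

For $\ell=1$, (4) gives $\operatorname{MSD}(\Pi^u)=O(1/d)$, whereas $\operatorname{MSD}(\Pi^r)\ge c_\sigma/\sqrt d$.

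### 4.4 Limitations and comparison with RSBM experiments

These are worst-case results about the exact coupling. They do not contradict the timings or the MSD values that Häggbom et al. (2026) report for trained networks. Nor do they say that generating either marginal is hard.

The constant $c$ in Theorem 4.1 is very small and $K$ is very large. We have optimized neither. Theorem 4.2 gives no bound on $d$, and most coordinates in its construction have small variance. Theorem 4.3 is sharp in its exponent, but we do not determine how its constants depend on $\sigma$.

## 5 Discussion

Efficient bridge sampling and score evaluation make each step of RSBM cheap. We have shown that they cannot yield a general polynomial-time accuracy guarantee unless NP ⊆ BPP, even for truncated Gaussians whose non-reflected bridge is easy. The obstruction lies in the coupling, so it affects forward–backward SDE training as well. It follows from the boundary condition, so it persists for all coordinatewise references satisfying (R).

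By (5), the reflected bridge in effect compares pixel values through $\cos\pi x$, which is flat at both ends of the range. It is therefore least sensitive to differences between nearly saturated pixels. How much this affects natural images, and which assumptions on the data restore tractability, remain open.

## A Theory and proofs

We prove Theorems 4.1 and 4.2, using the following known results.

**(K1)** There is $\varepsilon_0>0$ such that it is NP-hard to find, in a simple 3-regular graph with edge set $E$, a cut within $\varepsilon_0|E|$ edges of the maximum (Alimonti and Kann, 2000).

**(K2)** A centered Gaussian vector $Z$ satisfies $\mathbb P(\max_i|Z_i|\le r)\ge\prod_i\mathbb P(|Z_i|\le r)$ (Šidák, 1967).

**(K3)** Let $g$ be a nondegenerate Gaussian with covariance at most $L\,\mathrm{Id}$, possibly conditioned on a convex body. Then $\mathcal W_2^2(\eta,g)\le2L\,D_{\rm KL}(\eta\|g)$ for every probability measure $\eta$ (Talagrand, 1996; Otto and Villani, 2000).

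### A.1 Encoding a graph in two Gaussians

Assume (R). Since $\partial_x\partial_yf$ vanishes on both axes,
$$\partial_x\partial_yf(x,y)=\int_0^x\!\!\int_0^y\partial_x^2\partial_y^2f .$$
The left side vanishes at $(1,1)$ but not identically. The integrand therefore has mean zero on the square and is not identically zero. Fix a rational interior point $(x^*,y^*)$ with
$$\kappa:=\partial_x^2\partial_y^2f(x^*,y^*)>0 .$$
Extend $f$ to a $C^5$ function on $\mathbb R^2$ with bounded derivatives up to order five. In A.1–A.3, $C$ denotes constants depending only on this extension and on $(x^*,y^*)$. In particular,
$$|F(x,y)-F(x',y')|\le C\sqrt d\,\big(|x-x'|+|y-y'|\big). \tag{6}$$

Take an integer $m\ge2$ and $\theta\in(0,1)$ with $1/\theta\in\mathbb N$, and put $N=\theta^{-5}$. Let $G$ be a simple 3-regular graph on $\{1,\dots,n\}$, with its edges $E$ oriented arbitrarily. Set $k=nm$, and split $w,z\in\mathbb R^k$ into blocks $w_i,z_i\in\mathbb R^m$.

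For each edge $ij$, each $a,b\in\{1,\dots,m\}$ and each $s,s_0,s_1\in\{\pm1\}$, introduce $N$ identical coordinates in which
$$x=x^*+s_0\theta\,(w_{ia}+sw_{jb}),\qquad y=y^*+s_1\theta\,(z_{ia}-sz_{jb}).$$
This defines affine maps $T_0w=\bar x+Uw$ and $T_1z=\bar y+Vz$ into $\mathbb R^d$, where
$$d=8N|E|m^2=12Nmk .$$
Summing over the signs and using 3-regularity gives
$$U^{\mathsf T}V=0,\qquad U^{\mathsf T}U=V^{\mathsf T}V=\lambda^2\,\mathrm{Id},\qquad\lambda^2=24Nm\theta^2=2\theta^2d/k . \tag{7}$$

A *latent pair* is a random pair $(w,z)$ whose two marginals are $\mathcal N(0,\mathrm{Id}_k)$, with arbitrary joint law. Let $\bar\pi_0,\bar\pi_1$ be the laws of $T_0w$ and $T_1z$. Define
$$t_i=\frac{\langle w_i,z_i\rangle}m,\qquad h(t)=-\frac1{|E|}\sum_{ij\in E}t_it_j,\qquad h^*=\max_{\xi\in\{\pm1\}^n}h(\xi)\le1 .$$
A sign vector $\xi$ cuts a fraction $(1+h(\xi))/2$ of the edges.

**Lemma A.1.** *There is a number $C_G$, depending on $G,m,\theta$, such that every latent pair satisfies*
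$$\mathbb EF(T_0w,T_1z)\le C_G+\kappa\theta^4d\,\big(2+\mathbb Eh(t)+1/m\big)+C\theta^5d. \tag{8}$$
*Moreover, some latent pair with mutual information at most $\theta^5d$ satisfies*
$$\mathbb EF(T_0w,T_1z)\ge C_G+\kappa\theta^4d\,\big(2+h^*-2/m\big)-C\theta^5d. \tag{9}$$

*Proof.* Apply the integral formula for a central second difference in each variable. Up to terms separable in $(\alpha,\beta)$, the sum $\sum_{s_0,s_1}f(x^*+s_0\alpha,y^*+s_1\beta)$ equals
$$\iint(|\alpha|-|u|)_+(|\beta|-|v|)_+\,\partial_x^2\partial_y^2f(x^*+u,y^*+v)\,du\,dv .$$
This differs from $\kappa\alpha^2\beta^2$ by at most $C\alpha^2\beta^2(|\alpha|+|\beta|)$.

In each of our $d/4$ groups of four coordinates, $\alpha$ and $\beta$ have law $\mathcal N(0,2\theta^2)$. By Hölder's inequality, the expected error per group is at most $C\theta^5$. The expectations of the separable terms sum to a number $C_G$ that does not depend on the joint law. Hence
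$$\big|\mathbb EF(T_0w,T_1z)-C_G-\kappa\theta^4d\,\mathbb EP\big|\le C\theta^5d, \tag{10}$$
where
$$P=\frac1{8|E|m^2}\sum_{ij,a,b,s}(w_{ia}+sw_{jb})^2(z_{ia}-sz_{jb})^2 .$$
The sum over $s$ equals $2(w_{ia}^2+w_{jb}^2)(z_{ia}^2+z_{jb}^2)-8w_{ia}z_{ia}w_{jb}z_{jb}$. Thus $P=S+h(t)$, with
$$S=\frac1{4|E|}\sum_{ij\in E}\Big(\frac1m\sum_aw_{ia}^2z_{ia}^2+\frac1m\sum_bw_{jb}^2z_{jb}^2+\frac{|w_i|^2|z_j|^2+|w_j|^2|z_i|^2}{m^2}\Big).$$
By Cauchy–Schwarz, $\mathbb Ew_{ia}^2z_{ia}^2\le3$ and $\mathbb E|w_i|^2|z_j|^2\le m^2+2m$. So $\mathbb ES\le2+1/m$, which gives (8).

For (9), let $\xi$ attain $h^*$ and let $w'$ be an independent copy of $w$. Set
$$z_i=\xi_i\big(\sqrt{1-1/m}\;w_i+w_i'/\sqrt m\big).$$
Different blocks are independent, $\mathbb Ew_{ia}^2z_{ia}^2=3-2/m$, and $\mathbb Et_i=\xi_i\sqrt{1-1/m}$. Therefore $\mathbb ES=2-1/m$ and $\mathbb Eh(t)=(1-1/m)h^*$, and (10) gives (9). The mutual information of this pair is $\frac k2\log m\le d/N=\theta^5d$. ∎

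### A.2 Recovering a cut from one sample

**Proposition A.2.** *Let $\pi_0,\pi_1$ be any measures on $D$ with $\mathcal W_2(\pi_j,\bar\pi_j)\le\theta^5\sqrt d$. Let the law of $(X,Y)$ be within $\mathcal W_2$-distance $\theta^5\sqrt d$ of a $\theta^5d$-optimal coupling $\gamma$ of $\pi_0,\pi_1$. From $(X,Y)$ one can compute, in polynomial time, a vector $\xi\in\{\pm1\}^n$ with*
$$\mathbb E[h^*-h(\xi)]\le8/\sqrt m+C\theta .$$

*Proof.* We first bound $\mathbb EF(X,Y)$ from below. Take the latent pair in (9). Using $\mathcal W_2$-optimal couplings of $\bar\pi_j$ and $\pi_j$, draw $X'\sim\pi_0$ given $T_0w$ and $Y'\sim\pi_1$ given $T_1z$, conditionally independently. By data processing, their joint law $\gamma'$ has $I(\gamma')\le\theta^5d$. Near-optimality of $\gamma$ gives
$$\int F\,d\gamma\ge\int F\,d\gamma-I(\gamma)\ge\int F\,d\gamma'-2\theta^5d .$$
Applying (6) on both sides, and then (9), we obtain
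$$\mathbb EF(X,Y)\ge C_G+\kappa\theta^4d\,(2+h^*-2/m)-C\theta^5d. \tag{11}$$

Next, the laws of $X$ and $Y$ are within $2\theta^5\sqrt d$ of $\bar\pi_0$ and $\bar\pi_1$. On an enlarged probability space there is thus a new latent pair $(w,z)$ with
$$\|X-T_0w\|_2,\ \|Y-T_1z\|_2\le2\theta^5\sqrt d. \tag{12}$$
Combining (6), (8), (11) and (12), and dividing by $\kappa\theta^4d$, gives
$$\mathbb Eh(t)\ge h^*-3/m-C\theta. \tag{13}$$

Let $\bar t$ be $t$ clipped to $[-1,1]^n$. We have $|t_i|\le u_i:=(|w_i|^2+|z_i|^2)/(2m)$ and $\|u_i-1\|_2\le\sqrt{2/m}$. Hence $\|t_i-\bar t_i\|_2\le\sqrt{2/m}$ and $\|t_i\|_2\le2$. By Cauchy–Schwarz,
$$\mathbb E|h(t)-h(\bar t)|\le3\sqrt{2/m}. \tag{14}$$

The algorithm does not observe $(w,z)$. It computes
$$\hat w=\lambda^{-2}U^{\mathsf T}(X-\bar x),\qquad\hat z=\lambda^{-2}V^{\mathsf T}(Y-\bar y),$$
and lets $\hat t_i$ be $\langle\hat w_i,\hat z_i\rangle/m$ clipped to $[-1,1]$. By (7) and (12), both $\|\hat w-w\|_2$ and $\|\hat z-z\|_2$ are at most $\theta^4\sqrt{2k}$. On $[-1,1]^n$, each partial derivative of $h$ is bounded by $3/|E|=2/n$. Therefore
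$$\mathbb E|h(\bar t)-h(\hat t)|\le\frac2k\,\mathbb E\big[|w-\hat w|\,|z|+|\hat w|\,|z-\hat z|\big]\le C\theta^4. \tag{15}$$

Finally, $h$ is affine in each coordinate. We can thus move the coordinates of $\hat t$ to $\pm1$, one at a time, without decreasing $h$. The resulting $\xi$ satisfies the claim by (13)–(15). ∎

### A.3 Proving Theorem 4.1

Choose $m\ge2$ with $8/\sqrt m\le\varepsilon_0/2$. Then choose $\theta$ so small that the term $C\theta$ in Proposition A.2 is at most $\varepsilon_0/2$, and that the estimates below hold. These choices do not depend on $G$. Put $c=\theta^5$ and
$$g_0=\mathcal N(\bar x,\,UU^{\mathsf T}+\theta^{40}\mathrm{Id}),\qquad g_1=\mathcal N(\bar y,\,VV^{\mathsf T}+\theta^{40}\mathrm{Id}).$$
The instance is computable from $G$ in polynomial time, and $d$ is a constant multiple of $n$. By (7), the covariance eigenvalues lie between $\theta^{40}$ and $24m\theta^{-3}+\theta^{40}\le\theta^{-4}$. We may therefore take $K=\theta^{-40}$.

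We first bound the effect of truncation. Let $r>0$ be the distance between $\{x^*,y^*\}$ and $\{0,1\}$. Under $g_j$, each coordinate has variance at most $3\theta^2$. By (K2),
$$D_{\rm KL}(\pi_j\|g_j)=-\log g_j(D)\le-d\log\big(1-2e^{-r^2/(6\theta^2)}\big).$$
For small $\theta$, (K3) with $L=\theta^{-4}$ now gives $\mathcal W_2(\pi_j,g_j)\le\theta^{20}\sqrt d$. Since also $\mathcal W_2(g_j,\bar\pi_j)\le\theta^{20}\sqrt d$,
$$\mathcal W_2(\pi_j,\bar\pi_j)\le2\theta^{20}\sqrt d\le\theta^5\sqrt d. \tag{16}$$

*Part (i).* By (16) and Proposition A.2, the assumed algorithm yields $\xi$ with $\mathbb E[h^*-h(\xi)]\le\varepsilon_0$. The quantity $h^*-h(\xi)$ is nonnegative. By Markov's inequality, it is at most $2\varepsilon_0$ with probability at least $1/2$, in which case the cut is within $\varepsilon_0|E|$ of the maximum. Repeating and keeping the best cut amplifies the success probability. Now (K1) gives NP ⊆ BPP.

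*Part (ii).* Let $(X,Y)$ be any coupling of $\pi_0$ and $\pi_1$. By (16), we can attach a latent pair such that $\|X-T_0w\|_2$ and $\|Y-T_1z\|_2$ are at most $2\theta^{20}\sqrt d$. By (7), $\langle Uw,Vz\rangle=0$ and $\|Uw\|_2=\|Vz\|_2=\theta\sqrt{2d}$. For small $\theta$, it follows that
$$|\mathbb E\langle X-\bar x,Y-\bar y\rangle|\le(4\sqrt2\,\theta^{21}+4\theta^{40})d\le\theta^{20}d .$$

Up to separable terms, the cost in (3) is $-\langle x-\bar x,y-\bar y\rangle/\sigma^2$. Comparison with $\pi_0\otimes\pi_1$ thus gives $I(\Pi^u)\le2\theta^{20}d/\sigma^2$. Applying (K3) to $\pi_0\otimes\pi_1$, and then the triangle inequality, yields
$$\mathcal W_2(\Pi^u,g_0\otimes g_1)\le\big(2\theta^8/\sigma+\sqrt2\,\theta^{20}\big)\sqrt d\le\tfrac12\theta^5\sqrt d$$
for small $\theta$. ∎

**Remark A.3.** Alternatively, clip each entry of $w$ and $z$ to $[-r/(2\theta),r/(2\theta)]$ before applying $T_0$ and $T_1$. The resulting marginals lie in $D$. By (7) and Gaussian tail bounds, they satisfy the hypothesis of Proposition A.2 for small $\theta$, so the conclusion of (i) holds for them too. Since $U^{\mathsf T}V=0$, the quadratic cost is separable on their supports, and $\Pi^u=\pi_0\otimes\pi_1$.

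### A.4 Density of the reflected costs

In the rest of the appendix, $f_\sigma=\log p_\sigma$. A separable function on $J\times B\times B$ is one of the form $a(\sigma,w)+b(\sigma,z)$ with $a,b$ continuous.

**Proposition A.4.** *Let $\phi\in C(J\times B\times B)$ and $\delta>0$. There are $d$ and affine maps $T_0,T_1:B\to(0,1)^d$ such that $F_\sigma(T_0w,T_1z)-\phi(\sigma,w,z)$ is uniformly within $\delta$ of a separable function.*

*Proof.* Call $f_\sigma(x+a\cdot w,\,y+b\cdot z)$ a *ridge term* if both arguments stay in $(0,1)$ for $w,z\in B$. Let $\mathcal C$ be the uniform closure of the set of finite sums of ridge terms and separable functions. It is closed under addition. We must show that $\mathcal C=C(J\times B\times B)$.

*Step 1: the dependence on $\sigma$.* Fix $j,l\ge1$. We claim that the functions
$$g_{x,y}(\sigma)=\partial_x^j\partial_y^lf_\sigma(x,y),\qquad x,y\in\mathbb R\setminus\mathbb Z,$$
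generate a dense convex cone in $C(J)$.

Suppose not. By Hahn–Banach, there is a nonzero signed measure $\varrho$ on $J$ such that $H=\int f_\sigma\,\varrho(d\sigma)$ satisfies $\partial_x^j\partial_y^lH\ge0$ at all these points, and by continuity on $\mathbb R^2$. As $H$ is periodic, this derivative has mean zero, and so it vanishes. Every Fourier coefficient of $H$ with both frequencies nonzero is therefore zero. Thus $H$ is separable, and $H(x,0)-H(x,1)$ is constant in $x$.

By (1) and the Jacobi triple product,
$$p_\sigma(x,0)=\prod_{n\ge1}(1-q^{2n})\,\big|1+q^{2n-1}e^{i\pi x}\big|^2,\qquad p_\sigma(x,1)=p_\sigma(x+1,0).$$
Expanding the logarithms gives
$$f_\sigma(x,0)-f_\sigma(x,1)=4\sum_{r\text{ odd}}\frac{\cos(r\pi x)}r\sum_{s\text{ odd}}q^{rs},$$
with sums over positive integers. Put $M_n=\int q^n\,\varrho(d\sigma)$. These moments decay geometrically, and constancy of $H(x,0)-H(x,1)$ implies $\sum_{s\text{ odd}}M_{rs}=0$ for every odd $r$. Writing $\operatorname{mob}$ for the Möbius function, we obtain for odd $r$
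$$0=\sum_{u\text{ odd}}\operatorname{mob}(u)\sum_{s\text{ odd}}M_{rus}=\sum_{v\text{ odd}}M_{rv}\sum_{u\mid v}\operatorname{mob}(u)=M_r .$$
Since $q$ is a positive injective function of $\sigma$, its odd powers span a dense subspace of $C(J)$. So $\varrho=0$, a contradiction.

*Step 2: the dependence on $w$ and $z$.* Let $\mathcal P_{jl}$ be the linear span of the functions $g(\sigma)(a\cdot w)^j(b\cdot z)^l$ with $g\in C(J)$ and $a,b\in\mathbb R^k$. We show that $\mathcal P_{jl}\subset\mathcal C$ by induction on the weight $\omega=j+\sqrt2\,l$. Distinct pairs have distinct weights, and only finitely many lie below any bound. If $j=0$ or $l=0$, the functions are separable.

Let $j,l\ge1$, and fix $a,b\in\mathbb R^k$ and $x,y\notin\mathbb Z$. For small $\eta>0$, evenness and periodicity show that
$$R_\eta=f_\sigma\big(x+\eta\,a\cdot w,\ y+\eta^{\sqrt2}\,b\cdot z\big)$$
equals a ridge term. Taylor's formula gives, uniformly on $J\times B\times B$,
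$$R_\eta=L_\eta+\frac{\eta^\omega}{j!\,l!}\,g_{x,y}(\sigma)(a\cdot w)^j(b\cdot z)^l+o(\eta^\omega),$$
where $L_\eta$ lies in the sum of the spaces of smaller weight.

For $\tau>0$, put $N=\lfloor\tau\,j!\,l!\,\eta^{-\omega}\rfloor$. The induction hypothesis gives $-NL_\eta\in\mathcal C$, so $NR_\eta-NL_\eta\in\mathcal C$. Letting $\eta\to0$ shows that
$$\tau\,g_{x,y}(\sigma)(a\cdot w)^j(b\cdot z)^l\in\mathcal C .$$
By Step 1, we may replace $\tau g_{x,y}$ with any $g\in C(J)$. Hence $\mathcal P_{jl}\subset\mathcal C$.

Powers of linear forms span all polynomials, so the Stone–Weierstrass theorem completes the proof. ∎

### A.5 Proving Theorem 4.2

Fix $\delta\in(0,1)$, to be taken small at the end.

*Smoothing the couplings.* Let $(\chi_i)$ be a finite continuous partition of unity on $B$ whose supports have diameter at most $\delta$. For a coupling $\gamma$ of $\mu$ and $\nu$, set
$$\rho^\gamma(w,z)=\delta+(1-\delta)\sum_{i,j}\frac{\gamma(\chi_i\otimes\chi_j)}{\mu(\chi_i)\,\nu(\chi_j)}\,\chi_i(w)\chi_j(z),$$
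omitting terms with zero denominator. Then $\gamma^\delta:=\rho^\gamma\,\mu\otimes\nu$ is a coupling of $\mu$ and $\nu$ with finite mutual information.

The $(i,j)$ term of the sum has the same mass as $(\chi_i\otimes\chi_j)\gamma$, and both are supported in $\operatorname{supp}\chi_i\times\operatorname{supp}\chi_j$. Since $B\times B$ has squared diameter $8$,
$$\mathcal W_2^2(\gamma,\gamma^\delta)\le2\delta^2+8\delta\le10\delta. \tag{17}$$
The function $\phi(\sigma,w,z)=\log\rho^{\gamma_\sigma}(w,z)$ is continuous. Apply Proposition A.4 to $\phi$ and $\delta$, and let $U,V$ be the linear parts of the resulting maps.

*Correcting the geometry.* Choose $L$ larger than the operator norms of $U^{\mathsf T}U$ and $V^{\mathsf T}V$. Write $L\,\mathrm{Id}-U^{\mathsf T}U$ as a finite sum $\sum_ia_ia_i^{\mathsf T}$ with $|a_i|<1/2$. For each $i$, append a coordinate with $x=\frac12+a_i\cdot w$ and $y=\frac12$. Do the same for $V$ with the roles of $x$ and $y$ exchanged. These coordinates add only separable terms to $F_\sigma$, and both Gram matrices become $L\,\mathrm{Id}$. Let $d_1$ be the number of coordinates so far.

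Now take $\Lambda>0$ and an integer $N>9\Lambda$, and put $r=\sqrt{\Lambda/N}$. For each $l\le k$, append $N$ coordinates with
$$x=r(2+w_l),\qquad y=r(2+z_l).$$
The final maps $T_0,T_1$ send $B$ into $(0,1)^d$. Both are isometries scaled by $\lambda=\sqrt{L+\Lambda}$, and $|T_0w-T_1w|\le\sqrt{d_1}$ on $B$.

Because $\partial_x\partial_yf_\sigma$ vanishes on both axes, there is a constant $C_J$ such that, for all $\sigma\in J$,
$$|f_\sigma(x,y)-f_\sigma(x,0)-f_\sigma(0,y)+f_\sigma(0,0)|\le C_Jx^2y^2 .$$
Up to separable terms, the last $kN$ coordinates therefore change $F_\sigma$ by at most $81C_Jk\Lambda^2/N$.

Let $\gamma_*$ be a $\mathcal W_2$-optimal coupling of $\mu$ and $\nu$. First choose $\Lambda$ so large that
$$\sqrt{d_1}\le\delta\lambda,\qquad 2\sigma^2I(\gamma_*^\delta)\le\delta^2\lambda^2\quad(\sigma\in J). \tag{18}$$
Then choose $N$ so large that $81C_Jk\Lambda^2/N\le\delta$.

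*The reflected bridge.* Up to separable terms, $F_\sigma(T_0w,T_1z)$ is now within $2\delta$ of $\log\rho^{\gamma_\sigma}$. The injective maps $T_0,T_1$ preserve mutual information, and every coupling $\eta$ of $\mu$ and $\nu$ satisfies
$$I(\eta)-\int\log\rho^{\gamma_\sigma}\,d\eta=D_{\rm KL}(\eta\,\|\,\gamma_\sigma^\delta).$$
Comparing the minimizer in (2) with $\gamma_\sigma^\delta$ gives $D_{\rm KL}(\widetilde\Pi^r_\sigma\|\gamma_\sigma^\delta)\le4\delta$. By Pinsker's inequality and (17),
$$\mathcal W_2(\widetilde\Pi^r_\sigma,\gamma_\sigma)\le\big(8\sqrt{2\delta}\big)^{1/2}+\sqrt{10\delta}. \tag{19}$$

*The non-reflected bridge.* By (18), $|T_0w-T_1z|/\lambda$ differs from $|w-z|$ by at most $\delta$. Apply (4) to the image of $\gamma_*^\delta$, and use (17) and (18). This gives
$$\|w-z\|_{L^2(\widetilde\Pi^u_\sigma)}\le\|w-z\|_{L^2(\gamma_*^\delta)}+3\delta\le\mathcal W_2(\mu,\nu)+\sqrt{20\delta}+3\delta. \tag{20}$$

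Since $\mathcal W_2(\mu,\nu)\le2$, the estimates (18)–(20) imply all claims of the theorem once $\delta$ is small enough in terms of $\varepsilon$. ∎
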